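\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float,algorithm,algcompatible}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\Sec}{\mathrm{sec}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{On the Price of Curvature in Zeroth Order Hessian Estimation}
\author{Claude}
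\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noisy function values are needed to estimate a Hessian over an $n$-dimensional Riemannian manifold that is accessed through its exponential map. Suppose that the fourth covariant derivative is bounded by $L$, the noise has variance $\sigma^2$, and the target error in operator norm is $\eps$. In units of $\sigma^2L^2/\eps^4$, Euclidean space requires $\Theta(n^3)$ evaluations, with or without adaptivity. We prove that complete analytic manifolds require $\Theta(n^4)$ evaluations for adaptive estimators and $\Theta(n^5)$ for non-adaptive ones. Thus Wang's spherical estimator, sampled along orthonormal frames, is optimal among non-adaptive methods, and adaptivity improves it by a factor of order exactly $n$. We also show that its worst-case bias at step size $\delta$ is $\Theta(nL\delta^2)$, which is $n$ times the Euclidean bound. The lower bounds come from an explicit manifold whose geodesics conceal a rank-one Hessian.
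\end{abstract}

\section{Introduction}

Second order methods for a black-box objective have to recover its Hessian from function values. Over a Riemannian manifold $(\M,g)$, the usual approach is to pull the objective $f$ back to a tangent space by the exponential map and apply a Euclidean finite difference scheme. A representative example is the estimator of \citet{wang2023},
\begin{align}
\wh{\mathrm H}f(p;v,w;\delta)=\frac{n^2}{\delta^2}\,f\big(\Exp_p(\delta v+\delta w)\big)\,v\otimes w, \label{eq:wang}
\end{align}
where $v,w$ are independent uniform unit vectors in $T_p\M$ and $n=\dim\M$.

Suppose that $\|\nabla^4f\|\le L$. In $\R^n$, Wang bounds the bias of (\ref{eq:wang}) by $L\delta^2$. For a fixed analytic manifold and function, he obtains a bias of order $\delta^2$ as $\delta\to0$. The coefficient in that bound is an average of fourth covariant derivatives, so it is again $O(L)$. This suggests that Hessian estimation is no harder on a manifold than in $\R^n$. With noisy evaluations, however, $\delta$ cannot be sent to zero, and the behavior at a fixed step size matters.

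We show that curvature has a polynomial price, and we determine it. Consider estimators that query $f\circ\Exp_p$ with Gaussian noise of variance $\sigma^2$ and must return $\Hess f(p)$ within $\eps$ in operator norm. Put $m_0=\sigma^2L^2/\eps^4$. For $m_0\ge1$ and all large $n$, the minimax number of evaluations is
\begin{align}
\begin{array}{l|cc}
 & \text{adaptive} & \text{non-adaptive}\\ \hline
\text{Euclidean space} & \Theta(n^3m_0) & \Theta(n^3m_0)\\
\text{complete analytic manifolds} & \Theta(n^4m_0) & \Theta(n^5m_0)
\end{array} \label{eq:main}
\end{align}
where $\Theta$ hides absolute constants only. The first row follows from standard arguments and serves as a benchmark. The second row is our main result. It shows how far (\ref{eq:wang}) can be improved, in three respects:
\begin{enumerate}
\item The dimension-free bias bound does not hold uniformly over manifolds. If the sectional curvature is bounded by $K$ in absolute value, the bias can be of order $L\delta^2\min\{n,e^{c\delta\sqrt K}\}$, even when the injectivity radius at $p$ is infinite. It never exceeds $nL\delta^2/3$ (Theorem \ref{thm:bias}).
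\item No non-adaptive estimator, linear or not, beats the orthonormal frame version of (\ref{eq:wang}) by more than a constant factor (Theorems \ref{thm:lower} and \ref{thm:frames}).
\item An adaptive estimator saves a factor of order $n$ (Theorem \ref{thm:adaptive}), and no estimator saves more (Theorem \ref{thm:lower}).
\end{enumerate}

The query lower bounds concern estimators that, like (\ref{eq:wang}), use the manifold only through $\Exp_p$ and the inner product on $T_p\M$. They depend explicitly on a curvature bound, and reach the orders in (\ref{eq:main}) when $K$ is of order $n(\log n)^2L/\eps$. See Remark \ref{rem:scope} for their scope.

\subsection*{Related Works}

Randomized Hessian estimators appear in the work of \citet{spall2000}. \citet{bg2022} derived an estimator from Stein's identity, and \citet{lbm2023} carried it to embedded manifolds. The closest works to ours are \citet{wang2023}, which introduced (\ref{eq:wang}), and \citet{fengwang2023}, which reduced its variance in $\R^n$ by sampling orthonormal frames. More recently, \citet{wwy2024} exploited low rank, and \citet{mahuang2026} bounded the error of a Riemannian gradient estimator in terms of curvature. These results are upper bounds. Minimax lower bounds for Euclidean finite difference gradient estimation were given by \citet{lam2020}. We know of no earlier lower bound that separates Riemannian from Euclidean Hessian estimation.

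Curvature is known to obstruct acceleration in geodesically convex optimization \citep{hm2021,cb2022}. \citet{cb2023} showed that pullbacks by the exponential map can be much less smooth than the original function, in particular on hyperbolic space. We need a stronger phenomenon, namely a pullback that almost vanishes in most directions and at every radius, although the Hessian does not vanish.

Several statistical ideas used here come from the study of bandits and erroneous oracles. Concentration of measure allows a small uniform error to conceal a planted direction \citep{sv2015,du2020,lsw2020}. The testing problem that results from our construction resembles a ridge bandit with a quartic link, which also has a cost of order $n^4$ \citep{huang2021,rajaraman2024}. Our contribution on this side is to produce the concealing error from a Riemannian metric while keeping the full tensor $\nabla^4f$ bounded.

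Our adaptive estimator builds on the noisy power method \citep{hp2014}, which \citet{huang2021} used for quadratic bandits, and on the relaxation method of \citet{ms1954}. Its matrix-vector products use spherical gradient estimates \citep{flaxman2005}, together with a bias reduction step modeled on the drifted Brownian motions in \citet{lehec2013}.

\section{Preliminaries and Conventions}

The following notation and assumptions apply to the whole paper.

\begin{itemize}
\item The letters $c,C$ denote positive absolute constants that may change from line to line. The dimension $n$ is larger than a suitable absolute constant.

\item We write $|\cdot|$ for the length of a vector and $\|\cdot\|_F$ for the Frobenius norm. For a tensor $T$, $\|T\|$ is the supremum of $|T(v_1,\dots,v_j)|$ over unit vectors. For a matrix, $\sym(A)=(A+A^\top)/2$. Sectional curvature is denoted by $\Sec$.

\item \textbf{(A0, Instances)} An instance consists of a complete analytic $n$-dimensional Riemannian manifold, a point $p$, an orthonormal basis identifying $T_p\M$ with $\R^n$, and an analytic function $f$ with $\|\nabla^4f\|\le L$ everywhere. We write $\varphi=f\circ\Exp_p$ and $H=\Hess f(p)$. Our upper bounds do not use analyticity.

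\item \textbf{(A1, Estimators)} An estimator knows $n,L,\sigma,\eps$ and makes at most $m$ queries. A query $X\in\R^n$ returns $\varphi(X)$ plus independent $\N(0,\sigma^2)$ noise. Estimators may be randomized, and are \emph{non-adaptive} if all queries are chosen before any answer is seen. An estimator is \emph{$\eps$-accurate} on an instance if it outputs a symmetric $\wh H$ with $\|\wh H-H\|\le\eps$ with probability at least $2/3$. We assume $m_0=\sigma^2L^2/\eps^4\ge1$.

\item \textbf{(Scaling)} Replacing $(g,f)$ by $(\mu^2g,\lambda f)$ gives an equivalent problem in which $\delta,K,\eps,L,\sigma$ are multiplied by $\mu,\mu^{-2},\lambda\mu^{-2},\lambda\mu^{-4},\lambda$. Hence we may normalize $(L,\eps)$ or $(L,\delta)$ without changing $m_0$, $K\eps/L$ or $K\delta^2$.

\item \textbf{(Four-point difference)} Define
\begin{align*}
D_\delta(v,w)=\frac{\varphi(\delta v+\delta w)-\varphi(\delta v-\delta w)-\varphi(-\delta v+\delta w)+\varphi(-\delta v-\delta w)}{4\delta^2}.
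\end{align*}
Taylor's theorem along a geodesic gives $|\varphi(X)+\varphi(-X)-2\varphi(0)-X^\top HX|\le L|X|^4/12$. Since $|v+w|^4+|v-w|^4\le16$ for $|v|,|w|\le1$, it follows that
\begin{align}
|D_\delta(v,w)-v^\top Hw|\le L\delta^2/3\qquad\text{for }|v|,|w|\le1. \label{eq:four}
\end{align}
Four queries give $\wh D_\delta=D_\delta+\N(0,\sigma^2/(4\delta^4))$. By symmetry, (\ref{eq:wang}) has the same mean as $n^2D_\delta(v,w)\,\sym(vw^\top)$.

\item \textbf{(Analytic approximation)} We use the following theorem of \citet{whitney1934}. If $u:\R^n\to\R$ is smooth and $\tau:\R^n\to(0,\infty)$ is continuous, there is an analytic $\wt u$ with $|\partial^\alpha(u-\wt u)|\le\tau$ on $\R^n$ for all $|\alpha|\le4$.
\end{itemize}

Standard facts from geometry, concentration and information theory can be found in \citet{petersen2006}, \citet{vershynin2018} and \citet{tsybakov2009}, respectively.

\section{Lower Bounds for Zeroth Order Hessian Estimation}

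Write points of $\R^n$ as $(x,y)\in\R\times\R^{n-1}$, and let $p=0$. Put
\begin{align*}
r=|y|,\qquad \omega=y/r\in\Sph^{n-2},\qquad \vartheta=\arcsin\omega_1,\qquad z=x/r .
\end{align*}
Let $h$ be the round metric on $\Sph^{n-2}$, and let $\partial_\vartheta$ be the $h$-gradient of the latitude $\vartheta$.

We want to conceal the function $x^2/2=r^2z^2/2$. The slope $z$ is constant along rays from $p$, but varies too quickly across them to be used in a correction term. We therefore let the rays pass through three thin cylindrical shells. The first squeezes their latitude almost to zero, the second shifts it by a tiny multiple of $z$, and the third magnifies the sphere. Beyond the shells, the magnified latitude is a slowly varying function that nearly equals $z$ on most rays. We use it to cancel $r^2z^2/2$.

Fix a smooth nondecreasing function $b$ with $b=0$ on $(-\infty,0]$ and $b=1$ on $[1,\infty)$. Let $\chi(t)=1-b(|t|-1)$, so that $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. Let $0<\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. Put $\ell=\log(1/\eta)$ and $b_j(r)=b(r/\eta-j)$, and define
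\begin{align}
V&=\chi(2\vartheta)\left[-5\ell\,b_1'(r)\,\vartheta+\eta^3\,b_2'(r)\,z\chi(z)\right]\partial_\vartheta,\qquad W=r^{1-b_3(r)}\eta^{-3b_3(r)}, \nonumber\\
g&=dx^2+dr^2+W^2\,|d\omega-V\,dr|_h^2 . \label{eq:metric}
\end{align}
This is the Euclidean metric for $r\le\eta$, so it is a smooth metric on $\R^n$.

Next put $F(x)=\frac12x^2\chi(x)$ and $s(\zeta)=4\sqrt{\zeta^2+\eta^2}$, and define
\begin{align}
\psi(r,\zeta)&=\tfrac12r^2\zeta^2\chi(r)\chi(\zeta)\left[1-\chi\big(r/s(\zeta)\big)\right], \nonumber\\
f&=F(x)\chi(r)-\psi(r,\vartheta/\eta^3). \label{eq:function}
\end{align}
The second term of $f$ vanishes if $r\le4\eta$ or $|\vartheta|\ge2\eta^3$, so $f$ is smooth. Moreover,
\begin{align}
|\partial_r^i\partial_\zeta^j\psi|\le C\qquad\text{for }i+j\le4,\text{ uniformly in }\eta. \label{eq:psi}
\end{align}
To see this, regard $r^2\zeta^2\chi(r/s)$ as a function of $(r,\zeta,\eta)\in\R^3\setminus\{0\}$. It vanishes near the $r$-axis, so it is smooth. It is also homogeneous of degree four, so its derivatives up to order four are bounded on bounded sets.

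\begin{lemma}\label{lem:pullback}
The metric (\ref{eq:metric}) is complete, and $\Exp_p$ is a diffeomorphism. For every unit vector $v$ and every $t\ge0$,
\begin{align*}
|f(\Exp_p(tv))|\le Ca^2(a^2+\eta^2),\qquad\text{where }a=\sqrt{v_1^2+v_2^2}.
\end{align*}
\end{lemma}

\begin{proof}
Since $g\ge dx^2+dr^2$, the function $\sqrt{x^2+r^2}$ is $1$-Lipschitz for $g$. For a unit vector $v=(v_1,v')$ with $v'\ne0$, consider the curve
\begin{align*}
x=tv_1,\qquad r=t|v'|,\qquad \frac{d\omega}{dr}=V,\qquad \omega(0)=v'/|v'|.
\end{align*}
It has unit speed, and $\sqrt{x^2+r^2}=t$ along it. Hence it is a minimizing geodesic and equals $\Exp_p(tv)$. For $v'=0$ the geodesic is the $x$-axis. Thus $\Exp_p$ preserves $(x,r)$ and acts on $\omega$ by a flow that depends smoothly on $(x,r)$ and is trivial for $r\le\eta$. It is therefore a diffeomorphism of $\R^n$, and completeness follows from the Hopf--Rinow theorem.

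Since $|f|\le C$, it suffices to prove the bound for $a\le1/4$. Then the slope $z=v_1/|v'|$ and the initial latitude $\vartheta_0$ are at most $2a\le1/2$ in absolute value. Along the geodesic, $z$ is constant and
\begin{align*}
\frac{d\vartheta}{dr}=-5\ell\,b_1'(r)\,\vartheta+\eta^3b_2'(r)\,z,
\end{align*}
as the solution of this equation stays in $[-1/2,1/2]$. The two terms act on $[\eta,2\eta]$ and $[2\eta,3\eta]$, respectively. So $\vartheta=\eta^5\vartheta_0+\eta^3z$ for $r\ge3\eta$. Because $\psi$ vanishes for $r\le4\eta$, at every radius we have
\begin{align*}
f(\Exp_p(tv))=F(rz)\chi(r)-\psi(r,z+\eta^2\vartheta_0).
\end{align*}
By (\ref{eq:psi}) and $\partial_\zeta\psi(r,0)=0$, replacing $z+\eta^2\vartheta_0$ by $z$ changes this by at most $C\eta^2a^2$. Finally, $|rz|\le1$ wherever $\chi(r)\neq0$, so
\begin{align*}
0\le F(rz)\chi(r)-\psi(r,z)=\tfrac12r^2z^2\chi(r)\chi\big(r/s(z)\big)\le2z^2s(z)^2=32z^2(z^2+\eta^2).
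\end{align*}
This gives the stated bound.
\end{proof}

We next check that the cancellation costs only a bounded fourth derivative.

\begin{lemma}\label{lem:smooth}
The metric (\ref{eq:metric}) and the function (\ref{eq:function}) satisfy $\|\nabla^4f\|\le C$ and $|\Sec|\le C\ell^2/\eta^2$.
\end{lemma}

\begin{proof}
We bound $\nabla^4f$ in three regions.

\emph{The region where $r\le2\eta$ or $3\eta\le r\le4\eta$.} Here $V$ does not depend on $x$, so $g$ is a Riemannian product with the $x$-line. Since $f=F(x)$, we get $\nabla^4f=F^{(4)}(x)\,dx^{\otimes4}$.

\emph{The region $2\eta\le r\le3\eta$.} Here $f=F(x)$ and $W=r$. Writing $V=q\,\partial_\vartheta$, we have
\begin{align*}
g=g_{\mathrm{Euc}}-2(rq)\,(r\,d\vartheta)\,dr+(rq)^2dr^2,\qquad rq=\eta^3\,\frac r\eta\,b'\!\left(\frac r\eta-2\right)z\chi(z)\chi(2\vartheta).
\end{align*}
In Cartesian coordinates $X$, this reads $g=I+\eta^3A_1(X/\eta)+\eta^6A_2(X/\eta)$. The tensor fields $A_1,A_2$ do not depend on $\eta$ and are supported in $\{2\le r\le3,\ |x|\le6,\ |\vartheta|\le1\}$. They are built from $x$, $y_1$, $|y|$ and their differentials by formulas independent of $n$. The derivatives of $|y|$ have dimension-free operator norms on this set, so the same holds for those of $A_1,A_2$. Consequently
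\begin{align*}
\|\partial^j(g-I)\|\le C\eta^{3-j},\qquad 0\le j\le3.
\end{align*}
For small $\eta_0$ we have $I/2\le g\le2I$. The Christoffel symbols, viewed as a bilinear map, and their first two derivatives then have norm at most $C$. This bounds both $\nabla^4f$ and the curvature by $C$ in this region.

\emph{The region $r\ge4\eta$.} Here $g=dx^2+dr^2+\eta^{-6}h$, so $dx$ and $dr$ are parallel. On $\{|\vartheta|\le1\}$, the function $\zeta=\vartheta/\eta^3$ satisfies $\|\nabla^j\zeta\|\le C\eta^{3j-3}\le C$ for $1\le j\le4$. The chain rule and (\ref{eq:psi}) give $\|\nabla^4f\|\le C$.

It remains to bound the curvature at a radius $r_0\in(\eta,2\eta)\cup(3\eta,\infty)$. Near $r_0$, the field $V$ does not depend on $x$. Let $\Psi_r$ be its flow, with $\Psi_{r_0}=\mathrm{id}$. Changing the spherical coordinate by this flow gives
\begin{align*}
g=dx^2+dr^2+h_r,\qquad h_r=W^2\Psi_r^*h,\qquad \partial_rh_r=W^2\Psi_r^*\left(2(\log W)'h+\mathcal L_Vh\right).
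\end{align*}
For $j=1,2$, both $|(\log W)^{(j)}|$ and the $C^2(h)$ norm of $\partial_r^{j-1}V$ are at most $C\ell/\eta^j$. The metric $h_{r_0}$ is round, of radius $W\ge\eta$. With norms and covariant derivative taken in $h_{r_0}$, we obtain at $r=r_0$
\begin{align*}
\|\partial_rh_r\|\le C\ell/\eta,\qquad\|\partial_r^2h_r\|\le C\ell^2/\eta^2,\qquad\|\nabla\partial_rh_r\|\le C\ell/\eta^2.
\end{align*}
The Gauss, Codazzi and radial curvature equations now give $|\Sec|\le C\ell^2/\eta^2$.
\end{proof}

The example can be made analytic without losing control of the exponential map.

\begin{proposition}\label{prop:instance}
There is an absolute constant $C_0$ such that, for each $\eta\in[n^{-1/2},\eta_0]$, some instance with $\inj(p)=\infty$ satisfies
\begin{align*}
\|\nabla^4f\|\le C_0,\qquad|\Sec|\le\frac{C_0\log^2(1/\eta)}{\eta^2},\qquad\|H-e_1e_1^\top\|\le\frac1{12},
\end{align*}
and, for $v$ uniform on $\Sph^{n-1}$,
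\begin{align}
\sup_{t\ge0}\E\left[\varphi(tv)^2\right]\le\frac{C_0\eta^4}{n^2}. \label{eq:hidden}
\end{align}
\end{proposition}

\begin{proof}
The smooth example has $H=e_1e_1^\top$. It satisfies the derivative and curvature bounds by Lemma \ref{lem:smooth}. It satisfies (\ref{eq:hidden}) by Lemma \ref{lem:pullback}, because $\E a^4\le Cn^{-2}$, $\E a^8\le Cn^{-4}$ and $\eta^2\ge1/n$.

Pass to global normal coordinates at $p$. The function becomes $\varphi$, and the metric becomes a symmetric matrix field $G$ that equals $I$ near $0$. By the Gauss lemma, $G(X)X=X$. Hence
\begin{align*}
G=I+QAQ,\qquad\text{where}\quad Q=|X|^2I-XX^\top,\quad A=(G-I)/|X|^4,
\end{align*}
and $A$ is smooth. Apply Whitney's theorem to $\varphi$ and to the entries of $A$. This gives an analytic function $\wt\varphi$ and an analytic symmetric field $\wt A$. Put $\wt G=I+Q\wt AQ$.

After enlarging $C_0$, the positivity of $\wt G$, the first three asserted bounds, and the bound $|\wt\varphi-\varphi|<\eta^2/n$ all follow from open conditions on $4$-jets that $(A,\varphi)$ satisfies. They therefore hold when the tolerance $\tau$ is small enough on each compact annulus.

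We still have $\wt G(X)X=X$. Thus $|X|$ is $1$-Lipschitz for $\wt G$, and the rays from $0$ are unit speed minimizing geodesics. The new exponential map is the identity, so the new metric is complete, $\inj(p)=\infty$, and the new pullback is $\wt\varphi$. This also gives (\ref{eq:hidden}).
\end{proof}

The first consequence concerns the bias of (\ref{eq:wang}).

\begin{theorem}\label{thm:bias}
On every instance and for every $\delta>0$,
\begin{align*}
\left\|\E\,\wh{\mathrm H}f(p;v,w;\delta)-H\right\|\le nL\delta^2/3.
\end{align*}
Conversely, for all $L,K,\delta>0$ with $\delta\sqrt K\ge C$, there is an instance with $|\Sec|\le K$ and $\inj(p)=\infty$ on which
\begin{align*}
\left\|\E\,\wh{\mathrm H}f(p;v,w;\delta)-H\right\|\ge cL\delta^2\min\left\{n,e^{c\delta\sqrt K}\right\}.
\end{align*}
\end{theorem}

\begin{proof}
We have $n^2\E[(v^\top Hw)vw^\top]=H$. By (\ref{eq:four}), the quadratic form of the bias at a unit vector $u$ is at most $\frac13n^2L\delta^2\,\E|\langle u,v\rangle\langle u,w\rangle|\le nL\delta^2/3$ in absolute value.

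For the converse, apply Proposition \ref{prop:instance} with $\eta^{-2}=\min\{n,e^{c\delta\sqrt K}\}$, and use the step size $\delta_0$ given by $\delta_0^2=2\sqrt{C_0}\,\eta^2$. The direction of $v+w$ is uniform and independent of its length. By Cauchy--Schwarz and (\ref{eq:hidden}), the $(1,1)$ entry of the mean of (\ref{eq:wang}) has absolute value at most
\begin{align*}
\frac{n^2}{\delta_0^2}\cdot\frac{\sqrt{C_0}\,\eta^2}{n}\cdot\left(\E v_1^2w_1^2\right)^{1/2}=\frac12.
\end{align*}
The bias is therefore at least $5/12\ge c\,C_0\delta_0^2\,\eta^{-2}$. Also $\delta_0^2|\Sec|\le C\log^2(1/\eta)\le\delta^2K$, provided the constant in the definition of $\eta$ is small enough. Rescaling $(C_0,\delta_0)$ to $(L,\delta)$ finishes the proof.
\end{proof}

Since (\ref{eq:hidden}) holds at every radius, it also constrains arbitrary estimators.

\begin{theorem}\label{thm:lower}
Let $\kappa=K\eps/L\ge C$ and $d=\min\{n,\kappa/\log^2\kappa\}$. Any estimator that is $\eps$-accurate on all instances with $|\Sec|\le K$ and $\inj(p)=\infty$ satisfies
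\begin{align*}
m\ge c\,n^2d^2m_0 .
\end{align*}
If it is non-adaptive, then $m\ge c\,n^3d^2m_0$. In particular, for $K\ge4n(\log n)^2L/\eps$ these bounds are $cn^4m_0$ and $cn^5m_0$.
\end{theorem}

\begin{proof}
Normalize $L=C_0$ and $\eps=1/4$, so that $\sigma^2$ is a constant multiple of $m_0$. Take the instance of Proposition \ref{prop:instance} with $\eta=d^{-1/2}$. Its curvature is at most $C_0d\log^2d\le C_0\kappa\le K$ in absolute value.

Changing the basis of $T_p\M$ by an orthogonal matrix $O$ gives the pullback $X\mapsto\varphi(O^\top X)$. Its Hessian is within $1/12$ of $uu^\top$, where $u=Oe_1$. Let $P_O$ be the law of the transcript and output on this instance, and let $P_0$ be their law for the zero function on the same manifold. Accuracy implies
\begin{align}
P_O\left(\|\wh H-uu^\top\|\le1/3\right)\ge2/3,\qquad P_0\left(\|\wh H\|\le1/4\right)\ge2/3. \label{eq:events}
\end{align}
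Let $O$ be Haar distributed, and let $X_1,\dots,X_m$ be the queries.

The two events in (\ref{eq:events}) are disjoint, so Pinsker's inequality gives $\KL(P_0\|P_O)\ge2/9$ for every $O$. Under $P_0$ the queries do not depend on $O$, even if the estimator is adaptive. By the chain rule and (\ref{eq:hidden}),
\begin{align*}
\frac29\le\E_O\,\KL(P_0\|P_O)=\frac1{2\sigma^2}\sum_{t=1}^m\E_{P_0}\E_O\left[\varphi(O^\top X_t)^2\right]\le\frac{C_0m}{2\sigma^2n^2d^2}.
\end{align*}
This proves the first bound.

For a non-adaptive estimator, the law of the queries does not depend on the instance. Hence $\E_O\,\KL(P_O\|P_0)$ obeys the same upper bound. This quantity is the divergence of the joint law of $O$ and the transcript from the product law $\mathrm{Haar}\otimes P_0$.

Consider the event $\|\wh H-uu^\top\|\le1/3$, which has probability at least $2/3$ under the joint law. For fixed $\wh H$, any two unit vectors $u,u'$ satisfying this inequality have
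\begin{align*}
1-\langle u,u'\rangle^2=\|uu^\top-u'u'^\top\|^2\le4/9.
\end{align*}
By the spherical cap bound, the event has probability at most $2e^{-5n/18}\le2e^{-n/4}$ under the product law. The data processing inequality gives
\begin{align*}
\frac{C_0m}{2\sigma^2n^2d^2}\ge\frac23\left(\frac n4-\log2\right)-\log2\ge\frac n{10},
\end{align*}
which proves the second bound.
\end{proof}

\begin{remark}\label{rem:scope}
The proof uses one manifold and two functions on it. Only the basis of $T_p\M$ is random. If the law of an estimator does not depend on the basis, as is the case for spherical, Gaussian and random frame sampling, then the bound holds on this single manifold in every basis. This remains true when the step size is tuned to the manifold. The theorem does not cover estimators that inspect the metric away from $p$, since they could recognize the orientation of the example.
\end{remark}

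\subsection{Example: the hyperbolic space}

A large bias does not require a specially designed metric. Consider hyperbolic space of curvature $-1$, with polar coordinates $(r,\omega)$ at $p$. Let $x_0=\cosh r$ and $x_1=\omega_1\sinh r$ be hyperboloid coordinates, and define the analytic function
\begin{align*}
f=q^2\cos(\sqrt n\,k),\qquad\text{where}\quad k=\frac{x_1}{x_0},\quad q=\frac{x_0^2}{n+x_0^2}.
\end{align*}
Put $u=\log x_0$. Direct computation gives $|du|\le1$ and $|dk|^2=(1-k^2)/x_0^2$. From $\nabla^2x_i=x_i\,g$ we get
\begin{align*}
\nabla^2u=g-du\otimes du,\qquad\nabla^2k=-dk\otimes du-du\otimes dk.
\end{align*}
By induction, $\|\nabla^ju\|\le C$ and $\|\nabla^jk\|\le C/x_0$ for $1\le j\le4$. Since $dq=2q(1-q)\,du$ and $\sqrt n/x_0\le q^{-1/2}$, it follows that $\|\nabla^jf\|\le Cq^{2-j/2}$ for $j\le4$. Thus we may take $L=C$, and $\|H\|\le C/n$.

Now let $\delta=\log n$ and $n\to\infty$. At the point $\Exp_p(\delta v+\delta w)$ we have $r/\log n\to\sqrt2$ and $q\to1$ in probability. The pair $(\sqrt n\,v_1,\sqrt n\,w_1)$ converges in law to a pair $(Z,Z')$ of independent standard Gaussians, and $nv_1w_1$ is bounded in $L^2$. Therefore
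\begin{align*}
\frac{\delta^2}{n}\,\E\left[\wh{\mathrm H}f(p;v,w;\delta)\right]_{11}\longrightarrow\E\left[ZZ'\cos\frac{Z+Z'}{\sqrt2}\right]=-\frac1{2\sqrt e}.
\end{align*}
At this step size, the bias exceeds the Euclidean bound $L\delta^2$ by a factor of at least $cn/\log^4n$.

\section{Adaptive Hessian Estimation}

In this section we match the lower bound of order $n^4m_0$, without any curvature assumption. We start from an entry-wise estimate and repeatedly find and correct large eigenvalues of its error. Throughout the section we normalize $L=1$ and $\eps=3$. We write $\wh H$ for the current symmetric estimate and $\Delta=H-\wh H$ for its error.

Let $B>0$, $|w|=1$ and $|X|\le10\sqrt n$. Set $\delta^2=3B/(10\sqrt n)$, and average $\lceil278\sigma^2\rceil$ copies of $10\sqrt n\,\wh D_\delta\big(X/(10\sqrt n),w\big)$. The average has variance at most $n^2/B^2$. Subtract $X^\top\wh Hw$, and add independent Gaussian noise to make the variance exactly $n^2/B^2$. By (\ref{eq:four}), the result is
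\begin{align}
X^\top\Delta w+e_B(X,w)+\N(0,n^2/B^2),\qquad|e_B|\le B, \label{eq:probe}
\end{align}
where $e_B$ is a deterministic function. We call this a \emph{probe at level $B$}. Each probe costs $O(m_0)$ evaluations.

In the analysis we allow probes at every $X\in\R^n$, setting $e_B=0$ for $|X|>10\sqrt n$. The actual algorithm aborts if it needs such a probe. We will see that this is exponentially unlikely.

\subsection{Matrix-Vector Products with Reduced Bias}

Write $P_sG(X)=\E\,G(X+\sqrt s\,Z)$, where $Z\sim\N(0,I)$. If $e$ is measurable, $|e|\le B$ and $s\ge1$, differentiating the Gaussian density gives
\begin{align}
|\nabla P_se|\le B,\qquad\|\nabla^2P_se\|\le2B. \label{eq:heat}
\end{align}

\begin{lemma}\label{lem:grad}
Let $G(X)=\langle\theta,X\rangle+e(X)$ with $|e|\le B$, and suppose that $G$ can be evaluated with independent $\N(0,\varsigma^2)$ noise. Given $X$, $s\ge1$ and an integer $N\ge1$, one can compute from $2nN$ evaluations a vector $\mu+z$, where $z\sim\N(0,\frac{\varsigma^2}{nN}I)$ is independent of $\mu$ and
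\begin{align*}
\left(\E|\mu-\nabla P_sG(X)|^2\right)^{1/2}\le\frac{B+|\theta|/\sqrt n}{\sqrt N}.
\end{align*}
If $\theta=0$, then $|\mu|\le B$.
\end{lemma}

\begin{proof}
Let $c_n=\E|Z|\le\sqrt n$. Draw a Haar orthonormal basis $u_1,\dots,u_n$ and an independent radius $R$ with the chi distribution on $n+1$ degrees of freedom. Form
\begin{align*}
\frac{c_n}{2n\sqrt s}\sum_{i=1}^n\left[G(X+\sqrt sRu_i)-G(X-\sqrt sRu_i)\right]u_i,
\end{align*}
and let $\mu$ be the average of $N$ independent copies. The density of $R$ at $t$ is $t/c_n$ times that of $|Z|$. Hence each copy has mean $s^{-1/2}\E[G(X+\sqrt sZ)Z]=\nabla P_sG(X)$.

The contribution of $e$ to one copy has length at most $B$. The contribution of $\theta$ is $(c_nR/n)\theta$, and the factor $c_nR/n$ has mean $1$ and variance $c_n^2(n+1)/n^2-1\le1/n$. This proves the claims about $\mu$.

Given the bases and radii, the evaluation noise contributes a centered Gaussian with covariance $\frac{c_n^2\varsigma^2}{2n^2sN}I$. This law does not depend on the conditioning, and independent Gaussian noise can be added to reach the stated covariance.
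\end{proof}

A high-level probe has little noise but may have a large error. The next lemma uses a small number of low-level probes to find a point at which the smoothed error has a small gradient. At that point, high-level probes can be used safely.

\begin{lemma}\label{lem:matvec}
Let $\|\Delta\|\le n$, $|w|=1$ and $\beta,\nu\in(0,1]$. With at most
\begin{align*}
C\left(n^2\beta^{-4}+n^{5/2}\beta^{-3}\nu^{-2}\right)
\end{align*}
probes, one can compute $y=\Delta w+r+z$, where $\E|r|\le9\beta$ and $z\sim\N(0,\nu^2I/n)$ is independent of $r$. Each probe lies outside the ball $|X|\le10\sqrt n$ with probability at most $2e^{-2n}$.
\end{lemma}

\begin{proof}
Let $J=\lceil\beta\sqrt n\rceil$, $B=\beta\sqrt J$ and $N=\lceil n/\beta^4\rceil$. Put $U(X)=e_B(X,w)-e_\beta(X,w)$, so that $|U|\le2B$. The difference of two probes, at levels $B$ and $\beta$, evaluates $U$ with noise variance at most $2n^2/\beta^2$.

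Set $X_0=0$ and $s_j=2-j/J$. For $j=0,\dots,J-1$, apply Lemma \ref{lem:grad} to $U$ at $(X_j,s_j)$. We obtain $\mu_j+z_j$ with
\begin{align*}
|\mu_j|\le2B,\qquad\E|\mu_j-\xi_j|^2\le4B^2/N,\qquad\text{where }\xi_j=\nabla P_{s_j}U(X_j).
\end{align*}
The covariance of $z_j$ is at most $2\beta^2I$, and we add noise to make it $16\beta^2I$. Define
\begin{align*}
X_{j+1}=X_j+\frac{\mu_j+z_j}{4B}.
\end{align*}
The noise $z_j/(4B)$ has covariance $I/J$, which exactly compensates for the decrease from $s_j$ to $s_{j+1}$. By (\ref{eq:heat}) we have $\|\nabla^2P_{s_j}U\|\le4B$. Therefore
\begin{align*}
\E\left[P_{s_{j+1}}U(X_{j+1})\mid X_j,\mu_j\right]&=P_{s_j}U\left(X_j+\frac{\mu_j}{4B}\right)\\
&\ge P_{s_j}U(X_j)+\frac{\langle\xi_j,\mu_j\rangle}{4B}-\frac{|\mu_j|^2}{8B}\\
&=P_{s_j}U(X_j)+\frac{|\xi_j|^2-|\mu_j-\xi_j|^2}{8B}.
\end{align*}
We take expectations and sum over $j$. Since $|U|\le2B$ and $N\ge J$, this gives
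\begin{align}
\frac1J\sum_{j=0}^{J-1}\E|\xi_j|^2\le\frac{32B^2}J+\frac{4B^2}N\le36\beta^2. \label{eq:flat}
\end{align}

Now draw $j$ uniformly from $\{0,\dots,J-1\}$. Apply Lemma \ref{lem:grad} at $(X_j,s_j)$ to $G(X)=X^\top\Delta w+e_B(X,w)$, using probes at level $B$ and $N'=\lceil n^2/(B^2\nu^2)\rceil$ bases. The Gaussian part has covariance at most $\nu^2I/n$, and we add noise to make this an equality. Call the result $y$. We have
\begin{align*}
\nabla P_{s_j}G(X_j)=\Delta w+\xi_j+\nabla P_{s_j}\big[e_\beta(\cdot,w)\big](X_j).
\end{align*}
By (\ref{eq:flat}) and (\ref{eq:heat}), the last two terms have expected lengths at most $6\beta$ and $\beta$. The sampling error in Lemma \ref{lem:grad} is at most $(B+\sqrt n)B\nu/n\le2\beta$, since $B\le\beta\sqrt n$. Hence $\E|r|\le9\beta$. The number of probes is $4nNJ+2nN'$, which has the stated order.

Each probe location is the sum of a drift of length at most $J/2\le\sqrt n$, a centered Gaussian with covariance at most $I$, and a vector of length at most $\sqrt2R$. Except with probability $2e^{-2n}$, the Gaussian has length at most $3\sqrt n$ and $R\le4\sqrt n$. The location then has length at most $10\sqrt n$.
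\end{proof}

\subsection{Hessian Correction by Power Iteration}

We measure progress by the potential
\begin{align*}
\Phi_\lambda(\Delta)=\sum_{i=1}^n\big(|\lambda_i(\Delta)|-\lambda\big)_+^2=\min\left\{\|\Delta-A\|_F^2:A=A^\top,\ \|A\|\le\lambda\right\},
\end{align*}
where $\lambda_i(\Delta)$ are the eigenvalues of $\Delta$. If unit vectors $v,w$ satisfy $v^\top\Delta w\ge\lambda+\gamma$ with $\gamma>0$, then
\begin{align}
\Phi_\lambda\big(\Delta-\gamma\,\sym(vw^\top)\big)\le\Phi_\lambda(\Delta)-\gamma^2. \label{eq:progress}
\end{align}
Indeed, the minimizer $A$ satisfies $v^\top(\Delta-A)w\ge\gamma$. Expanding the square and using $\|\sym(vw^\top)\|_F\le1$ gives (\ref{eq:progress}).

A larger potential calls for more corrections, but it also makes each correction cheaper to find.

\begin{lemma}\label{lem:search}
Let $\|\Delta\|\le n$, $1\le k\le n$, $\gamma\ge1/n$ and $1\le\lambda\le2-5\gamma$. There is a procedure $\mathtt{Search}(\lambda,\gamma,k)$ that uses at most $Cn^4k^{-5/4}\gamma^{-9}$ probes and either fails or returns unit vectors $(v,w)$, such that:
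\begin{enumerate}
\item The probability of returning a pair with $v^\top\Delta w<\lambda+\gamma$ is at most $e^{-n/2}$.
\item If $\Phi_{\lambda+5\gamma}(\Delta)\ge k$, a pair is returned with probability at least $1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=1+\gamma/2$, and let $T\le C\gamma^{-1}\log n$ be the least integer with $\rho^T>4\sqrt n$. For a small absolute constant $c_0$, put
\begin{align*}
\nu=c_0\gamma,\qquad\beta_t=c_0\gamma\min\left\{\rho^{t/2}\sqrt{k/n},\ 1/T\right\}.
\end{align*}
Draw $x_0$ uniformly from $\Sph^{n-1}$. For $t=0,\dots,T-1$, compute $y_t=\Delta x_t+r_t+z_t$ by Lemma \ref{lem:matvec} with parameters $(\beta_t,\nu)$, and set $x_{t+1}=y_t/|y_t|$.

Next, estimate each number $x_{t+1}^\top\Delta x_t$. To do so, average $\lceil32n/\gamma^4\rceil$ probes at $(\sqrt n\,x_{t+1},x_t)$ with level $\gamma\sqrt n/2$, and divide by $\sqrt n$. The error exceeds $\gamma$ with probability at most $2e^{-n}$. Return any pair $(x_{t+1},x_t)$ whose estimate is at least $\lambda+2\gamma$, and fail if there is none. The first claim follows from $2Te^{-n}\le e^{-n/2}$.

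For the second claim, let $\Pi$ be the spectral projector of $\Delta$ onto the eigenvalues of absolute value greater than $\lambda+5\gamma$. Put
\begin{align*}
\alpha=\|\Pi\Delta\|_F/\sqrt n,\qquad a_t=|\Pi\Delta x_t|.
\end{align*}
Then $n\alpha^2\ge\max\{k,\operatorname{rank}\Pi\}$. We have $\E a_0^2=\alpha^2$ and $\E a_0^4\le3\alpha^4$, so the Paley--Zygmund inequality gives $a_0\ge\alpha/2$ with probability at least $3/16$. Furthermore, $\E|\Pi z_t|\le\nu\alpha$ and $\E|r_t|\le9\beta_t$, so
\begin{align*}
\E\sum_{t<T}\rho^{-t}\big(|r_t|+|\Pi z_t|\big)\le Cc_0\alpha,\qquad\E\sum_{t<T}|r_t|\le9c_0\gamma.
\end{align*}
Also $|z_t|\le3\nu$ except with probability $e^{-2n}$. Choose $c_0$ small. By Markov's inequality, with probability at least $1/8$ all $T$ estimates are accurate within $\gamma$ and
\begin{align*}
a_0\ge\frac\alpha2,\qquad\sum_{t<T}\rho^{-t}\big(|r_t|+|\Pi z_t|\big)\le\frac\alpha4,\qquad\max_{t<T}\big(|r_t|+|z_t|\big)\le\gamma.
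\end{align*}

Suppose that the procedure fails on this event. Then $x_{t+1}^\top\Delta x_t\le\lambda+3\gamma$ for all $t<T$, and so $|y_t|=\langle x_{t+1},y_t\rangle\le\lambda+4\gamma$. It follows that
\begin{align*}
a_{t+1}\ge(\lambda+5\gamma)\frac{|\Pi y_t|}{|y_t|}\ge\rho\,|\Pi y_t|\ge\rho\big(a_t-|r_t|-|\Pi z_t|\big).
\end{align*}
Iterating gives $a_T\ge\rho^T\alpha/4>\|\Pi\Delta\|_F$, which is impossible. This proves the second claim.

Finally, we sum the cost in Lemma \ref{lem:matvec} over $t$, treating the two terms in the definition of $\beta_t$ separately. Including the $T$ estimates, the number of probes is at most
\begin{align*}
C\left(\frac{n^4}{k^2\gamma^5}+\frac{n^2T^5}{\gamma^4}+\frac{n^4}{k^{3/2}\gamma^6}+\frac{n^{5/2}T^4}{\gamma^5}+\frac{nT}{\gamma^4}\right)\le\frac C{\gamma^9}\left(\frac{n^4}{k^{3/2}}+n^{5/2}\log^5n\right).
\end{align*}
Since $k\le n$, this is at most $Cn^4k^{-5/4}\gamma^{-9}$.
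\end{proof}

The exponent $5/4$ in Lemma \ref{lem:search} is larger than $1$ because of the bias reduction in Lemma \ref{lem:matvec}. This makes the costs of the stages of Algorithm \ref{alg} summable, so no logarithmic factor is lost. In the algorithm, $C_1$ is a large absolute constant.

\begin{algorithm}[H]
\caption{Adaptive-Hessian-Correction (\texttt{AHC})}\label{alg}
\begin{algorithmic}[1]
\STATE For $i\le j$, average $\lceil C_1n^2\rceil$ probes at $(\sqrt n\,e_i,e_j)$ with level $1/20$, taking the current estimate to be zero. Divide by $\sqrt n$ to obtain $\wh H_{ij}=\wh H_{ji}$. Set $\lambda=1$.
\FOR{$i=\lfloor\log_2n\rfloor,\dots,1,0$}
\STATE Set $k=2^i$ and $\gamma=k^{-1/50}/400$.
\STATE Call $\mathtt{Search}(\lambda,\gamma,k)$ until $\lceil C_1(i+1)\rceil$ consecutive calls have failed. Whenever a pair $(v,w)$ is returned, update $\wh H\leftarrow\wh H+\gamma\,\sym(vw^\top)$. Abort if the number of updates in this stage exceeds $2k/\gamma^2$.
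\STATE Set $\lambda\leftarrow\lambda+5\gamma$.
\ENDFOR
\STATE \textbf{Output:} $\wh H$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
Algorithm \ref{alg} is $\eps$-accurate on every instance and uses at most $Cn^4m_0$ evaluations.
\end{theorem}

\begin{proof}
Since $\frac5{400}\sum_{i\ge0}2^{-i/50}<1$, the threshold $\lambda$ stays in $[1,2]$. Step 1 uses $O(n^4)$ probes. Stage $i$ uses at most
\begin{align*}
C(i+1)\,\frac k{\gamma^2}\cdot\frac{n^4}{k^{5/4}\gamma^9}\le Cn^4(i+1)\,2^{-3i/100}
\end{align*}
probes. The total is $O(n^4)$ probes, and hence $O(n^4m_0)$ evaluations.

By (\ref{eq:probe}), each entry in Step 1 has mean squared error at most $\frac1{400n}+\frac{400}{C_1n}\le\frac1{100n}$. With probability at least $0.99$, we therefore start with $\Phi_1(\Delta)\le\|\Delta\|_F^2\le n$.

We maintain the invariant $\Phi_\lambda(\Delta)\le2k$ throughout stage $i$. It holds initially, and it implies $\|\Delta\|\le2+\sqrt{2n}\le n$, so Lemmas \ref{lem:matvec} and \ref{lem:search} apply. While it holds, the probability that some probe leaves the ball, or that some returned pair has $v^\top\Delta w<\lambda+\gamma$, is at most $Cn^4e^{-n/2}\le0.01$. Outside this event, (\ref{eq:progress}) preserves the invariant within the stage and allows at most $2k/\gamma^2$ updates.

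Stage $i$ thus visits at most $2k/\gamma^2+1$ values of $\Delta$. By Lemma \ref{lem:search}, the probability that it ends at a value with $\Phi_{\lambda+5\gamma}(\Delta)\ge k$ is at most
\begin{align*}
(2k/\gamma^2+1)\,(7/8)^{C_1(i+1)}\le2^{-i}/100.
\end{align*}
Otherwise the invariant passes to the next stage. With probability at least $0.96$, the algorithm ends with $\Phi_\lambda(\Delta)\le1$ and $\lambda\le2$. Then $\|\Delta\|\le3=\eps$.
\end{proof}

The constants in Algorithm \ref{alg} are very large. Its purpose is to identify the optimal order, and we make no claim about its practical performance.

\section{Existing Methods and the Euclidean Case}

The remaining upper bounds in (\ref{eq:main}) are attained by an existing estimator. Following \citet{fengwang2023}, group the directions in the four-point form of (\ref{eq:wang}) into two independent Haar orthonormal bases $(v_i)$ and $(w_j)$. Let $\wh H_{N,\delta}$ be the average of $N$ independent copies of
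\begin{align}
\sum_{i,j=1}^n\wh D_\delta(v_i,w_j)\,\sym(v_iw_j^\top). \label{eq:frames}
\end{align}
This estimator is non-adaptive, uses $4n^2N$ evaluations, and has the same mean as (\ref{eq:wang}).

\begin{theorem}\label{thm:frames}
For suitable $N$ and $\delta$, the estimator $\wh H_{N,\delta}$ is $\eps$-accurate on every instance with $O(n^5m_0)$ evaluations. For another choice, it is $\eps$-accurate on every Euclidean instance with $O(n^3m_0)$ evaluations.
\end{theorem}

\begin{proof}
Let $e(v,w)=D_\delta(v,w)-v^\top Hw$. Without noise, the error of (\ref{eq:frames}) is the symmetric part of $A=\sum_{i,j}e(v_i,w_j)v_iw_j^\top$. By (\ref{eq:four}), $\|A\|_F\le nL\delta^2/3$. The averaged noise is the symmetric part of a matrix with independent $\N(0,\sigma^2/(4\delta^4N))$ entries. A standard Gaussian $n\times n$ matrix has expected norm at most $2\sqrt n$, so
\begin{align*}
\E\|\wh H_{N,\delta}-H\|\le\frac{nL\delta^2}3+\frac\sigma{\delta^2}\sqrt{\frac nN}.
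\end{align*}
For $\delta^2=\eps/(2nL)$ and $N=\lceil144n^3m_0\rceil$, this is at most $\eps/3$. Markov's inequality gives the first claim.

In $\R^n$, the bias has norm at most $L\delta^2$ \citep[Corollary 1]{wang2023}. Moreover, $e$ is the four-point difference of the third order Taylor remainder of $f$, whose gradient at $X$ has length at most $L|X|^3/6$. Hence $|\nabla_ve|\le\frac43L\delta^2$ for unit vectors $v,w$. Since $e$ is odd in $v$, the Poincar\'e inequality on the sphere gives $\E e^2\le\frac{16}{9}L^2\delta^4/(n-1)$. So $\E\|A\|_F^2\le4nL^2\delta^4$, and
\begin{align*}
\E\|\wh H_{N,\delta}-H\|\le L\delta^2+\left(2L\delta^2+\frac\sigma{\delta^2}\right)\sqrt{\frac nN}.
\end{align*}
For $\delta^2=\eps/(18L)$ and $N=\lceil108^2nm_0\rceil$, this is again at most $\eps/3$.
\end{proof}

The Euclidean bound cannot be improved, even by adaptive estimators.

\begin{proposition}\label{prop:euc}
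Any estimator that is $\eps$-accurate on all Euclidean instances satisfies $m\ge cn^3m_0$.
\end{proposition}

\begin{proof}
This is a standard application of Assouad's method. Details are in Appendix \ref{app}.
\end{proof}

Theorems \ref{thm:lower}, \ref{thm:adaptive} and \ref{thm:frames}, together with Proposition \ref{prop:euc}, establish all four entries of (\ref{eq:main}).

\section{Conclusion}

We have determined the query complexity of Hessian estimation through the exponential map, up to absolute constants. Curvature raises the dimension factor from $n^3$ to $n^4$ for adaptive estimators and to $n^5$ for non-adaptive ones. The frame version of the spherical estimator is optimal in Euclidean space and among non-adaptive methods on manifolds. Two questions remain open here: the exact complexity when the curvature bound is below the order $n(\log n)^2L/\eps$, and whether full knowledge of the metric restores the Euclidean rate.

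\appendix

\section{Proof of Proposition \ref{prop:euc}}\label{app}

\begin{proof}
Let $S$ be a symmetric matrix with zero diagonal and independent uniform signs above the diagonal. Put
\begin{align*}
A_S=\frac{10\eps}{\sqrt n}S,\qquad f_S(X)=\tfrac12X^\top A_SX\,e^{-|X|^2/\delta^2}.
\end{align*}
Then $\Hess f_S(0)=A_S$ and $\|\nabla^4f_S\|\le C\|A_S\|/\delta^2$. With probability at least $0.99$ we have $\|S\|\le C\sqrt n$. Choose $\delta^2=C\eps/L$ with a large constant, so that $f_S$ satisfies (A0) on this event.

Run the estimator on $f_S$ for every $S$, and let $P_S$ be the law of its transcript. Let $S^{ij}$ be $S$ with the sign at $(i,j)$ and $(j,i)$ reversed. For every $X$,
\begin{align*}
\sum_{i<j}\big(f_S(X)-f_{S^{ij}}(X)\big)^2\le\frac{200\eps^2}{n}|X|^4e^{-2|X|^2/\delta^2}\le\frac{C\eps^2\delta^4}n.
\end{align*}
By the chain rule, the average of $\KL(P_S\|P_{S^{ij}})$ over $i<j$ is at most $Cm/(n^3m_0)$.

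Suppose that $m\le cn^3m_0$ with $c$ small. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_S$ and $P_{S^{ij}}$ is at most $0.1$. Guessing $S_{ij}$ by the sign of $\wh H_{ij}$ is then wrong for an expected fraction at least $0.45$ of the pairs $i<j$.

On the other hand, $\|\wh H-A_S\|\le\eps$ implies $\|\wh H-A_S\|_F^2\le n\eps^2$. Each wrong guess contributes at least $200\eps^2/n$ to this sum, so at most a fraction $0.02$ of the guesses are wrong in that case. For an $\eps$-accurate estimator, the expected fraction of wrong guesses is thus at most $0.02+1/3+0.01<0.45$. This is a contradiction.
\end{proof}

\end{document}
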